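\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\maA}{\mathcal A}
\newcommand{\maE}{\mathcal E}
\newcommand{\maF}{\mathcal F}
\newcommand{\maS}{\mathcal S}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\bP}{\overline{\mathbb P}}
\newcommand{\bE}{\overline{\mathbb E}}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\title{Cycle Truncation Splits Comparison Graphs into Tiers:\\
Infinitely Many Phase Transitions and the Exact Ranking Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to clean pairwise judgments is to discard every comparison graph that has too many directed triangles. Huang, Sun and Yang proposed such a filter for evaluating large language models and analyzed its two extremes: keeping all graphs, and keeping only triangle-free ones. We determine what lies between when the judge is weak. Suppose that a graph on $n$ items is kept if it has at most a fraction $\delta$ of the largest possible number of triangles. We prove that a retained graph is close to a unique Bradley--Terry model with finitely many tiers of equally strong items, even if the judge only tosses coins. As $\delta$ decreases, the number of tiers grows by exactly one at each of infinitely many phase transitions, and it is asymptotic to $1/(2\delta)$. This solves the lower-tail large deviation problem for directed triangles in a random tournament at every positive density. The tiers also determine what can be learned. If each judgment is correct with probability $\frac12+p$, where $\log n/n\ll p\ll n^{-1/2}$, and $\delta$ is not a transition point, then one retained graph reveals the tier of almost every item, while $o(1/(np^2))$ retained graphs cannot beat guessing within a tier. We compute the limiting minimax Kendall risk exactly. It is asymptotic to $\frac{\delta}{4}\log\frac1\delta$ for small $\delta$.
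\end{abstract}

\tableofcontents

\section{Introduction}

Large language models (LLMs) are often ranked by asking a judge to compare their responses in pairs. Each prompt yields a comparison graph, and each directed triangle in that graph is a contradiction. Huang, Sun and Yang~\cite{HSY} proposed to generate many graphs by perturbing the prompts, to keep those with few short cycles, and to rank from the graphs that remain.

Their analysis uses a model in which each edge agrees with a latent ranking with probability $\frac12+p$. They observed that a graph conditioned to have no directed triangle follows the Mallows distribution, and proved that this conditioning halves the number of graphs that majority vote needs. A practical filter allows a positive number of triangles. They called this soft truncation and left open the resulting trade-off between consistency and sample efficiency. The obstacle is that the retained graph then has neither independent edges nor a description by a permutation. This leads to the following question.

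\emph{What does a graph that passes the filter look like, how rare is it, and how much of the latent ranking does it reveal?}

We answer all three parts when the triangle budget is a fixed fraction $\delta$ of the maximum and $p\to0$. One might expect a retained graph to be a blurred total order, with scores spread over an interval. Instead, the scores concentrate on finitely many values. The filter cuts the items into tiers, whose number, sizes and strengths depend on $\delta$ alone. To first order, a weak judge influences only which items go into which tier.

\subsection{Related Work}

\paragraph{Directed triangles in random tournaments.}
Kendall and Babington Smith~\cite{KBS} introduced the triangle count as a measure of inconsistency. Asymptotically, our filter requires their coefficient of consistency to be at least $1-\delta$; see~\cite{PFFD} for a recent use of this coefficient with LLMs. Moran~\cite{Moran} proved a central limit theorem for the count in a uniform tournament, and Chatterjee and Bhattacharya~\cite{CB} found its fluctuations in inhomogeneous tournaments. We study its large deviations. The Bradley--Terry model~\cite{BT} appears because it maximizes entropy for given scores~\cite{Joe}.

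\paragraph{Constrained random graphs.}
Conditioning a dense random graph on subgraph counts leads to a variational problem~\cite{CV}. The closest work is that of Kenyon, Radin, Ren and Sadun~\cite{KRRS}, who proved that the optimizers have finitely many blocks under edge and star constraints. Our constraint is a directed two-star constraint, and we obtain finiteness by their analyticity argument. In their models the number of blocks is uniformly bounded. Radin and Sadun~\cite{RS} proved that the edge--triangle model has infinitely many phases by working near extreme constraints. Our results give uniqueness and the full sequence of phases over the whole range of the constraint.

\paragraph{Discrete optimal measures.}
The optimal input of the amplitude-constrained Gaussian channel is finitely supported~\cite{Smith}, and its support can be bounded by counting zeros~\cite{DYPS}. Barletta and Dytso~\cite{BD} showed that its support size can change only at the origin. Fan, Zou, Gao and Wang~\cite{FZGW} proved that it grows one point at a time, by alternating birth and splitting, and found its counting law. Theorems~\ref{thm:cascade} and~\ref{thm:count} are counterparts of these results for a different functional, and do not rely on them. Our sign-counting arguments are in the tradition of Chebyshev systems~\cite{KS}.

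\paragraph{Noisy sorting.}
Without truncation, the model is noisy sorting~\cite{BM}. Kunisky, Spielman and Yu~\cite{KSY} showed that ranking by wins recovers almost all pairs from one graph when $p\gg n^{-1/2}$, and that no estimator beats guessing when $p\ll n^{-1/2}$.

\subsection{Our Contribution}

We first solve the variational problem behind soft truncation. Theorem~\ref{thm:cascade} describes all of its phase transitions, and Theorem~\ref{thm:count} gives the number and the sizes of the tiers. The count rests on an exact convolution identity, equation~\eqref{eq:identity}, between the effective potential on the real line and its derivative on a parallel complex line.

We then turn to the retained graphs. Theorem~\ref{thm:graph} gives the acceptance probability and the structure of a retained graph, down to single items. Theorem~\ref{thm:risk} gives the minimax ranking risk and the sample size at which the tiers stop being a barrier. These results hold for the hard triangle constraint itself, with no exponential relaxation.

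\section{Statistical Models}

\subsection{Problem Formulation}

A comparison graph $G$ is a tournament on $[n]$. Put $X_{ij}=1$ if $i$ beats $j$, $X_{ji}=-X_{ij}$ and $X_{ii}=0$. The score of item $i$ is $s_i=\sum_jX_{ij}$. The number of directed triangles is~\cite{KBS}
\begin{equation}\label{eq:kbs}
N_3(G)=\frac{n^3-n}{24}-\frac18\sum_is_i^2 .
\end{equation}
Under $\P_\sigma$, the edges independently agree with the latent ranking $\sigma$ with probability $\frac12+p$. For $\delta\in(0,1)$, the acceptance event and the law of a retained graph are
\[
\maA_\delta=\Big\{N_3(G)\le\delta\,\frac{n^3-n}{24}\Big\},\qquad
\bP_\sigma=\P_\sigma[\,\cdot\mid\maA_\delta].
\]
We omit $\sigma$ when it is $1\succ2\succ\cdots\succ n$. Let $d_\tau$ be the fraction of pairs on which two rankings disagree. The minimax risk from $t\ge1$ independent retained graphs is
\[
\mathcal R_n(t,\delta)=\inf_{\hat\sigma}\max_\sigma\bE_\sigma\big[d_\tau(\hat\sigma(G_1,\dots,G_t),\sigma)\big].
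\]

\subsection{Tiered Bradley--Terry Models}

For strengths $z\in\mathbb R^n$, let $\Q_z$ be the law with independent edges and $\E X_{ij}=\tanh(z_i-z_j)$. This is the Bradley--Terry model with latent scores $2z_i$. A tier is a set of items of equal strength. The tiers created by truncation come from the following problem. Let $\ell(x)=\log\cosh x$. For $L>0$ and compactly supported probability measures $\mu$ on $\mathbb R$, define
\[
\maE_L(\mu)=\iint\ell(x-y)\,d\mu(x)\,d\mu(y)-\frac1L\int x^2\,d\mu(x),\qquad
\Phi(L)=\sup_\mu\maE_L(\mu).
\]
The parameter $L$ is the Lagrange multiplier of the triangle budget.

\section{Theoretical Analyses}

\subsection{The Tiers and Their Transitions}

\begin{theorem}\label{thm:cascade}
For every $L>0$, the functional $\maE_L$ has a unique maximizer $\mu_L$, which is symmetric and finitely supported. The map
\[
L\mapsto\delta=1-\frac3{L^2}\int x^2\,d\mu_L
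\]
is a decreasing homeomorphism from $(1,\infty)$ onto $(0,1)$. For the $L$ corresponding to $\delta$, let $\mu_L$ have atoms $x_1<\dots<x_K$ with masses $m_1,\dots,m_K$, where $K=K(\delta)$, and put $I(\delta)=L(1-\delta)/3-\Phi(L)$.

There is a sequence $1=\delta_1>\delta_2>\cdots\to0$ such that, for every $k\ge2$,
\[
K(\delta)=k\quad\Longleftrightarrow\quad\delta_k\le\delta<\delta_{k-1}.
\]
As $\delta$ decreases through $\delta_k$, a new atom is born at $0$ if $k$ is even, and the atom at $0$ splits in two if $k$ is odd. The function $I$ is real analytic at $\delta\in(0,1)$ if and only if $\delta\notin\{\delta_2,\delta_3,\dots\}$.
\end{theorem}

The proof is in Appendix~\ref{app:cascade}. The first phase is explicit. It has two equal tiers of strengths $\pm a$, where $1-\delta=\frac34\tanh^2 2a$. It ends when $a\tanh2a+4\ell(a)=2\ell(2a)$, which gives $\delta_2\approx0.39$. The next theorem describes the later phases.

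\begin{theorem}\label{thm:count}
As $\delta\to0$,
\[
K(\delta)=\frac1{2\delta}+O\Big(\frac{\log(1/\delta)}{\sqrt\delta}\Big),\qquad
I(\delta)=\log2-\pi\sqrt{\frac{\delta}{18}}+O(\delta),\qquad
\sum_km_k^2=\frac\delta2\log\frac1\delta+O(\delta).
\]
In particular, $\delta_k\sim1/(2k)$. The top tier has mass $m_K=\Theta(\sqrt\delta)$. For each fixed $\eta>0$, we have $m_k\sim\delta/(1-|x_k|/L)$ uniformly over $\eta\le|x_k|/L\le1-\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:count}. The budget could be met with about $\delta^{-1/2}$ equal tiers, by orienting all edges between tiers consistently. The optimizer has about half the square of this number. Its tiers are also uneven: the top tier is larger than a typical one by a factor of order $\delta^{-1/2}$.

\subsection{Theoretical Guarantees}

Fix $\delta$ and the corresponding $L$. For a graph $G$, put $z_i=Ls_i/n$, and let $\hat z_i$ be the atom of $\mu_L$ nearest to $z_i$. Call $G$ \emph{$\epsilon$-tiered} if, for all $k$ and all $S,T\subseteq[n]$,
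\[
\sum_i|z_i-\hat z_i|\le\epsilon n,\qquad
\big|\#\{i:\hat z_i=x_k\}-m_kn\big|\le\epsilon n,\qquad
\Big|\sum_{i\in S,\,j\in T}\big(X_{ij}-\tanh(\hat z_i-\hat z_j)\big)\Big|\le\epsilon n^2 .
\]

\begin{theorem}\label{thm:graph}
Fix $\delta\in(0,1)$ and $\epsilon>0$, and let $0\le p=p(n)\to0$. Then
\[
\P[\maA_\delta]=\exp\big(-(I(\delta)+o(1))\,n^2/2\big).
\]
For some $c>0$ and all large $n$, a retained graph is $\epsilon$-tiered with probability at least $1-e^{-cn^2}$. If $\delta\notin\{\delta_2,\delta_3,\dots\}$, then also $\max_i|z_i-\hat z_i|\le\epsilon$ with probability at least $1-e^{-cn}$.
\end{theorem}

The proof is in Appendix~\ref{app:graph}. The case $p=0$ counts the tournaments in $\maA_\delta$ and describes almost all of them. It also shows that a strict filter produces well-separated groups and a good Bradley--Terry fit from a judge with no information. We next ask how much a slightly informative judge conveys through the filter.

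\begin{theorem}\label{thm:risk}
Fix $\delta\in(0,1)\setminus\{\delta_2,\delta_3,\dots\}$. Suppose that $np/\log n\to\infty$ and $np^2\to0$, and let $t=t(n)\ge1$. Then
\[
\lim_{n\to\infty}\mathcal R_n(t,\delta)=
\begin{cases}
\frac12\sum_km_k^2&\text{if }tnp^2\to0,\\[2pt]
0&\text{if }tnp^2\to\infty.
\end{cases}
\]
Ranking by total wins, with random tie-breaking, attains both limits.
\end{theorem}

The proof is in Appendix~\ref{app:risk}. In this range of $p$, one unfiltered graph has limiting risk $\frac12$~\cite{KSY}, and one triangle-free graph has limiting risk $0$ by the Mallows edge probabilities in~\cite{HSY}. Theorem~\ref{thm:risk} gives the curve between them. The risk equals $\frac14$ for all $\delta\in(\delta_2,1)$, so tightening the filter within the first phase gains nothing. For small $\delta$ it is $\frac\delta4\log\frac1\delta+O(\delta)$. Going below this level takes of order $1/(np^2)$ retained graphs, which is the same order as for ranking without a filter.

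\section{Discussion and Future Directions}

For a weak judge, soft truncation produces a fixed partition of the ranking into tiers. We found this partition, its cost in discarded graphs, and the ranking error that it leaves. The results are asymptotic and concern independent errors without ties. Acceptance is exponentially rare here, whereas the experiments of~\cite{HSY} keep half of the graphs, so our theorems are not a prediction for those experiments. Several questions remain.
\begin{itemize}
\item \emph{Stronger judges.} For fixed $p>0$, how many gaps remain in the score distribution?
\item \emph{Critical budgets.} At $\delta=\delta_k$ the central well of the potential is flat or empty. The sample size in Theorem~\ref{thm:risk} may then change.
\item \emph{Longer cycles.} The filter of~\cite{HSY} also counts four-cycles, whose number is not determined by the scores.
\end{itemize}

\appendix
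\section{Proof of Theorems}

Zeros are counted with multiplicity, and $\ii$ is the imaginary unit. The positive constants $c,C$ may change from line to line.

\subsection{Proof of Theorem~\ref{thm:cascade}}\label{app:cascade}

\begin{lemma}\label{lem:opt}
The maximizer $\mu_L$ exists and is unique, symmetric, finitely supported in $(-L,L)$, and weakly continuous in $L$. A measure $\mu$ equals $\mu_L$ if and only if, for some constant $c_L$, the potential
\[
V(x)=\frac{x^2}2-L\int\ell(x-y)\,d\mu(y)-c_L
\]
is nonnegative on $\mathbb R$ and vanishes on the support of $\mu$.
\end{lemma}

\begin{proof}
The Fourier transform of $\ell''=\sech^2$ is $\pi\omega/\sinh(\pi\omega/2)$, so $\ell(x)=\int_0^\infty\frac{1-\cos\omega x}{\omega\sinh(\pi\omega/2)}\,d\omega$. Thus every nonzero compactly supported real distribution $\psi$ of total mass zero satisfies
\begin{equation}\label{eq:neg}
\langle\psi,\ell*\psi\rangle=-\int_0^\infty\frac{|\hat\psi(\omega)|^2}{\omega\sinh(\pi\omega/2)}\,d\omega<0 .
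\end{equation}
If $V$ is the potential of $\mu$, then
\[
\maE_L(\nu)-\maE_L(\mu)=-\frac2L\int V\,d(\nu-\mu)+\langle\nu-\mu,\ell*(\nu-\mu)\rangle .
\]
So a measure satisfying the stated condition is the unique maximizer. To find one, maximize over measures on $[-L,L]$. By the first variation, $V$ attains its minimum over $[-L,L]$ at every point of the support. This minimum is global, since $xV'(x)>0$ for $|x|\ge L$. The support is finite because $V$ is analytic and nonconstant. Uniqueness gives symmetry and continuity.
\end{proof}

From now on $V=V_L$ is the potential of $\mu_L$. Put $\lambda_k=Lm_k$ and
\[
F(z)=V'(z)=z-\sum_k\lambda_k\tanh(z-x_k),\qquad R(x)=x-\sum_k\lambda_k\coth(x-x_k).
\]
Both $V$ and $F$ are analytic in $|\Im z|<\pi/2$, and $F(x\pm\ii\pi/2)=R(x)\pm\ii\pi/2$. Since $V''(x_k)\ge0$,
\begin{equation}\label{eq:mass}
\sum_j\lambda_j\sech^2(x_k-x_j)\le1 .
\end{equation}
In particular, $\lambda_k\le1$ and $K\ge L$.

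\begin{lemma}\label{lem:zeros}
The function $F$ has exactly $2K+1$ zeros in $|\Im z|<\pi/2$.
\end{lemma}

\begin{proof}
Apply the argument principle to the entire function $F(z)\prod_k\cosh(z-x_k)$ on a long rectangle with horizontal sides $\Im z=\pm\pi/2$. On the top side it equals $\ii^K(R(x)+\ii\pi/2)\prod_k\sinh(x-x_k)$ and does not vanish. On each of the $K+1$ intervals cut out by the atoms, $R$ increases from $-\infty$ to $\infty$. So each horizontal side contributes $(K+1)\pi+o(1)$ to the change of argument. On the vertical sides the function is asymptotic to a constant times $ze^{\pm Kz}$, so each contributes $K\pi+o(1)$.
\end{proof}

By Rolle's theorem, $V$ has at most $2K+2$ real zeros. They are symmetric and have even multiplicity, and the atoms account for $2K$ of them. Hence either $V$ has exactly $2K$ real zeros, or it has two more, both at the origin. In the second case we call $L$ \emph{critical}. The origin is then a double zero if $K$ is even and a quadruple zero if $K$ is odd.

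Fix $L_0$, with $K$ atoms. The equations $V(x_k)=V'(x_k)=0$ and $\sum_k\lambda_k=L$ are the Lagrange equations for maximizing $\frac12\sum_{j,k}\lambda_j\lambda_k\ell(x_j-x_k)-\frac12\sum_k\lambda_kx_k^2$. In a direction $(\dot\lambda,\dot x)$ with $\sum_k\dot\lambda_k=0$, the Hessian at $L_0$ is
\[
\langle\psi,\ell*\psi\rangle-\sum_k\lambda_kV''(x_k)\dot x_k^2,
\qquad\text{where }\langle\psi,f\rangle=\sum_k\big(\dot\lambda_kf(x_k)+\lambda_k\dot x_kf'(x_k)\big).
\]
It is negative definite by~\eqref{eq:neg}. The implicit function theorem therefore gives a locally unique analytic \emph{branch} of solutions with $K$ atoms, for $L$ near $L_0$. These solutions are symmetric and are local maximizers among measures with $K$ atoms. Let $\tilde V_L$ and $\tilde\Phi(L)$ be their potentials and values, and let $\dot V=\partial_L\tilde V_L$ at $L_0$. The next lemma shows that every transition goes in the same direction.

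\begin{lemma}\label{lem:trans}
If $L_0$ is critical, then $\lim_{x\to0}x^2\dot V(x)/V(x)<0$.
\end{lemma}

\begin{proof}
Let $\maS$ be the real span of the $2K+2$ independent functions $1$, $x$, $\ell(x-x_k)$ and $\tanh(x-x_k)$. For $f\in\maS$, write the coefficient of $\tanh(x-x_k)$ as $\lambda_kv_k(f)$. With $u=e^{2x}$ and $u_k=e^{2x_k}$,
\[
f'(x)=\frac{N_f(u)}{\prod_k(u+u_k)^2},\qquad\deg N_f\le2K .
\]
The coefficient of $u^{2K}$ in the polynomial $N_f$ is $f'(+\infty)$. Since $\sech^2(x-x_k)=4uu_k/(u+u_k)^2$, the value $N_f(-u_k)$ has the sign of $-v_k(f)$. Also, a nonzero $f\in\maS$ has at most $2K+1$ real zeros.

Let $q=\lfloor K/2\rfloor$, and let $\maS_0$ consist of the even members of $\maS$ that vanish at all atoms. Its dimension is at least $K+1-\lceil K/2\rceil=q+1$. For $f\in\maS_0$ and the $q$ positive atoms $x_k$, put
\[
w_k(f)=-f'(x_k)/V''(x_k),\qquad\kappa(f)=\lim_{x\to0}x^2f(x)/V(x).
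\]
If these numbers all vanish, then $f$ shares the $2K+2$ zeros of $V$, so $f=0$. They are therefore coordinates on $\maS_0$. In the rest of the proof, $k$ ranges over the positive atoms.

\emph{Claim 1. If all $w_k(f)\ge0$ and $\kappa(f)\le0$, then all $v_k(f)\ge0$ and $f'(+\infty)\le0$.}
By continuity we may assume strict inequalities. Then $f/V$ tends to $-\infty$ on the right of $0$ and of each positive atom, and to $+\infty$ on the left of each positive atom. This gives $q$ positive zeros besides the atoms. With their reflections, the nonzero atoms, and the double zero at $0$ when $K$ is odd, $f$ has $2K$ zeros in $[x_1,x_K]$. So $N_f$ has $2K-1$ roots in $[u_1,u_K]$. As $f'$ is odd, $u^{2K}N_f(1/u)=-N_f(u)$, so the remaining root is $-1$. Since $f'<0$ just to the right of $x_K$, the leading coefficient is negative. Thus $N_f<0$ on $(-\infty,-1)$, which proves the claim.

\emph{Claim 2. If $h\in\maS_0$ has all $w_k(h)=1$ and $\kappa(h)=0$, then all $v_k(h)<1$.}
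Note that $V'\in\maS$ and $v_k(V')=-1$. For $a>1$, let $f=h+aV'$. Then $f/V$ has a simple pole with positive residue at each of the $2q+1$ distinct zeros of $V$, and hence a zero between any two consecutive ones. So $f$ has $(2K+2)-(2q+1)+2q=2K+1$ zeros in $[x_1,x_K]$. Therefore $N_f$ has all of its $2K$ roots in $[u_1,u_K]$, and its leading coefficient is positive. Both properties persist at $a=1$, because $h+V'$ is not constant. Hence $v_k(h)-1=v_k(h+V')<0$.

Differentiating the equations of the branch gives $\dot V\in\maS_0$, $w_k(\dot V)=v_k(\dot V)=\dot x_k$, and $\dot V'(+\infty)=-1$. Suppose that $\kappa(\dot V)\ge0$, and put $g=-\dot V$. If $m=-\min_kw_k(g)$ is positive, then Claim~1 for $g+mh$ and Claim~2 give $w_k(g)=v_k(g)\ge-mv_k(h)>-m$ for all $k$, which is impossible. So Claim~1 applies to $g$ itself. It contradicts $g'(+\infty)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
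Let $L$ be close to $L_0$. By weak continuity, $\mu_L$ has at least $K$ atoms, and if it has exactly $K$ then it lies on the branch. By Hurwitz's theorem, $V_L$ has no more real zeros than $V_{L_0}$. So if $L_0$ is not critical, then $L$ is not critical and $\mu_L$ lies on the branch.

Let $L_0$ be critical. Outside a small neighborhood of $0$, the potential $\tilde V_L$ is nonnegative and has only its double zeros at the atoms. If $K$ is even, then $\tilde V_L$ is even and convex near $0$, and its value at $0$ has the sign of $L_0-L$ by Lemma~\ref{lem:trans}. If $K$ is odd, then $\tilde V_L(0)=0$ and the same statements hold for $\tilde V_L''$. By Lemma~\ref{lem:opt}, the branch is optimal and not critical for $L<L_0$, and it is not optimal for $L>L_0$. In the latter case $\mu_L$ has at least $K+1$ atoms, while $V_L$ has at most $2K+2$ real zeros. So there are exactly $K+1$ atoms, and $L$ is not critical. By Hurwitz's theorem the additional atom is near $0$, and symmetry gives the birth or the splitting.

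For $L\le1$ we have $x^2/2\ge L\ell(x)$, so $\mu_L$ is the point mass at $0$, and only $L=1$ is critical. The critical values form a closed discrete set, and $K\ge L$. So they form a sequence $1=L_1<L_2<\cdots\to\infty$, with $k$ atoms on $(L_{k-1},L_k]$.

The envelope theorem gives $\Phi'(L)=L^{-2}\int x^2d\mu_L$, so $\delta=1-3\Phi'(L)$ is continuous and equals $1$ at $L=1$. For $L_0>1$, dilating $\mu_{L_0}$ by $L/L_0$ gives, for $L$ near $L_0$,
\[
\tilde\Phi(L)\ge\iint\ell\Big(\frac L{L_0}(x-y)\Big)d\mu_{L_0}\,d\mu_{L_0}-\frac L{L_0^2}\int x^2d\mu_{L_0},
\]
with equality at $L_0$. Hence $\tilde\Phi''(L_0)>0$, and $\delta$ is strictly decreasing in $L$. It tends to $0$ by~\eqref{eq:phi} below, whose proof is phrased only in terms of $L$. Let $\delta_k$ correspond to $L_k$.

Finally, $I(\delta)$ is the Legendre transform of $\Phi$ at $(1-\delta)/3$, so it is analytic away from the $\delta_k$. The local Legendre transform of the branch at $L_k$ is analytic at $\delta_k$ and equals $I$ on the right of $\delta_k$. If $I$ were analytic there, we would have $\Phi=\tilde\Phi$ on both sides of $L_k$. This is false, since the branch is not optimal for $L>L_k$.
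\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}

In this subsection $L$ is large and all constants are absolute. Write
\[
x^*=x+\ii\pi/4,\qquad d(x)=(L-|x|)_+,\qquad Q(x)=|F(x^*)|^2,\qquad\varphi(x)=\sech^22x .
\]
The function $\varphi$ is a probability density with variance $\pi^2/48$. We will show that $Q$ is roughly $e^{-4d}$ on $[-L,L]$, and then count the atoms by Jensen's formula.

We use one fact about strips. Let $H$ be harmonic and polynomially bounded on $0<\Im z<\pi/4$. Suppose that it is continuous up to the boundary except at finitely many real points, and vanishes on the top side. Differentiating the Poisson kernel $\frac2\pi\sin4y/(\cosh4x-\cos4y)$ gives
\begin{equation}\label{eq:dn}
\partial_yH(x^*)=-\frac4\pi\int H(v)\varphi(x-v)\,dv .
\end{equation}

\paragraph{Step 1: Local bounds.}
By~\eqref{eq:mass}, the weights $\lambda_k$ in any unit interval sum to at most $C$. Thus $|F'|\le C$ on $|\Im z|\le\pi/4$. Since $F$ vanishes at the atoms,
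\[
x_{k+1}-x_k=\sum_j\lambda_j\int_{x_k}^{x_{k+1}}\sech^2(v-x_j)\,dv\le C,\qquad
L-x_K=\sum_j\lambda_j\big(1-\tanh(x_K-x_j)\big)\le C .
\]
So every point of $[-L,L]$ is within $C$ of an atom. For $z=x+\ii y$ with $|y|\le\pi/4$, it follows that
\begin{equation}\label{eq:local}
|F(z)|\le C\big(1+(|x|-L)_+\big),\qquad\text{and}\quad|F(z)-(z-L)|\le Ce^{-2(x-L)}\ \text{ if }x\ge L .
\end{equation}
We have $F(v)-R(v)=2\sum_j\lambda_j/\sinh2(v-x_j)$. On a unit interval $J$, this equals $O(1)$ plus the sum of $\lambda_j/(v-x_j)$ over the atoms within distance one of $J$. Boole's identity~\cite{Boole} states that, for positive $\lambda_j$, the set $\{v:|\sum_j\lambda_j/(v-x_j)|>h\}$ has measure $2\sum_j\lambda_j/h$. Therefore
\begin{equation}\label{eq:boole}
|\{v\in J:|R(v)-F(v)|>h\}|\le C/h\qquad(h>0).
\end{equation}

\paragraph{Step 2: Factorization.}
Choose zeros $\xi_k\in(x_k,x_{k+1})$ of $F$, symmetrically about $0$. By Lemma~\ref{lem:zeros}, two zeros remain besides the $x_k$ and the $\xi_k$. By symmetry they are $\pm\zeta$, with $\zeta$ real or purely imaginary. The real zeros of
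\[
F_0(z)=F(z)/(\cosh4z-\cosh4\zeta)
\]
are the simple zeros $x_1<\xi_1<\dots<x_K$, and $F_0>0$ on $(x_K,\infty)$. Thus $F_0$, like $F$, changes sign from negative to positive at each atom. If $\zeta$ is real, then no atom lies in $(-|\zeta|,|\zeta|)$, and so $|\zeta|\le C$.

Let $B_a(z)=(e^z-e^a)/(e^z+e^{\bar a})$ be the Blaschke factor of the strip $|\Im z|<\pi/2$. The Poisson--Jensen formula gives $|F|=e^U\prod_a|B_a|$, where $a$ runs over the zeros and $U$ is the Poisson integral of $\log|R\pm\ii\pi/2|$. By~\eqref{eq:local} and~\eqref{eq:boole},
\[
0\le U(x+\ii y)\le C\log\big(2+(|x|-L)_+\big)\qquad(|y|\le\pi/4).
\]
For real $a$, we have $-\log|B_a(x+\ii y)|=\artanh(\cos y\,\sech(x-a))$. Define
\[
\Gamma(x)=-\sum_{a\in\{x_k\}\cup\{\xi_k\}}\log|B_a(x^*)|,\qquad
w(x)=\frac{Q(x)\cosh4x}{\cosh4x+\cosh4\zeta}.
\]
The formula $\int\artanh(r\sech x)\,dx=\pi\arcsin r$ gives
\begin{equation}\label{eq:jensen}
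\int_{\mathbb R}\Gamma(x)\,dx=(2K-1)\pi^2/4 .
\end{equation}
The quantities $|B_\zeta B_{-\zeta}(x^*)|^2$ and $(\cosh4x+\cosh4\zeta)/\cosh4x$ have the same order. This order is $1$ if $\zeta$ is real, and $\min\{1,x^2+(|\zeta|-\pi/4)^2\}$ if $\zeta$ is imaginary. Using also the convexity of $\artanh$ on $[0,1)$, we obtain
\begin{equation}\label{eq:factor}
w(x)\asymp e^{-2\Gamma(x)},\qquad|F(x+\ii y)|\le Ce^{-\sqrt2\,\Gamma(x)\cos y}\qquad(|x|\le L,\ 0\le y\le\pi/4).
\end{equation}
Moreover, $Q(x)\asymp w(x)$ for $|x|\ge1$, and $Q(0)\le Cw(0)$.

\paragraph{Step 3: Exponential decay at some rate.}
Let $P(z)=F(z)F(z-\ii\pi/2)$. The zeros of the first factor cancel the poles of the second, so $P$ is analytic on the closed strip $0\le\Im z\le\pi/4$. On its two sides,
\[
P(x^*)=Q(x),\qquad P(x)=F(x)\big(R(x)-\ii\pi/2\big).
\]
The function $P_0(z)=-P(z)/(\cosh4z-\cosh4\zeta)$ is analytic on the same strip, and its only zeros there are the simple zeros $\xi_k$. On the top side, $P_0(x^*)=w(x)/\cosh4x>0$. Let $\theta$ be the argument of $P_0$ that vanishes on the top side. It is bounded and harmonic, and it tends to $\pm(\pi-4y)$ as $x\to\pm\infty$.

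On the real line $P_0=F_0\cdot(-R+\ii\pi/2)$, and $P_0(x_k)=\lambda_kF_0'(x_k)>0$. Put $\alpha=\arg(-R+\ii\pi/2)\in(0,\pi)$. Moving left from $+\infty$, the argument $\theta$ passes through $0$ at each atom and jumps by $\pi$ at each $\xi_k$. Hence $\theta=\alpha$ where $F_0>0$, and $\theta=\alpha-\pi$ where $F_0<0$. The Cauchy--Riemann equations and~\eqref{eq:dn} give
\[
(\log w)'(x)=4\tanh4x-\frac4\pi(\theta*\varphi)(x).
\]
Thus $|(\log w)'|\le8$, and~\eqref{eq:local} gives $w(L)\asymp1$. By~\eqref{eq:local} and~\eqref{eq:boole}, we have $\alpha\le\pi-c$ on half of every unit interval in $[-L,L]$. So $(\log w)'\ge c$ on $[C,L]$. Consequently,
\begin{equation}\label{eq:growth}
w(x)\le Ce^{-c(x'-x)}w(x')\quad(0\le x\le x'\le L),\qquad1+\Gamma(x)\ge c(1+d(x)).
\end{equation}

\paragraph{Step 4: The potential is smaller than $w$.}
Let $|x|\le L$. Integrate $F$ from the nearest atom to $x$, and then vertically to $x^*$. Along the first segment $\Gamma$ changes by $O(1)$, so~\eqref{eq:factor} gives $|V(x^*)|\le Ce^{-\Gamma(x)}/(1+\Gamma(x))$. Hence $|V(x^*)F(x^*)|\le Cw(x)/(1+d(x))$. Outside $[-L,L]$, this product is at most $C(1+|x|-L)^3$ by~\eqref{eq:local}. Since $\log w$ is Lipschitz,
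\[
|V(v^*)F(v^*)|\le Ce^{C|v-x|}\frac{w(x)}{1+d(x)}\qquad(|x|\le L,\ v\in\mathbb R).
\]
The function $V(z)F(z-\ii\pi/2)e^{-(z-x)^2}$ is analytic on $0\le\Im z\le\pi/4$. At a real point $v$, its imaginary part is $-\frac\pi2V(v)e^{-(v-x)^2}$. Shift its integral from the real line to the top side. Because $V\ge0$, we get
\begin{equation}\label{eq:small}
\int_{x-1}^{x+1}V(v)\,dv\le\frac{Cw(x)}{1+d(x)}\qquad(|x|\le L).
\end{equation}

\paragraph{Step 5: The exact rate.}
Apply~\eqref{eq:dn} to $H=\Im P$, which equals $-\frac\pi2F$ on the real line. This gives $Q'=2F*\varphi$. So, for a constant $C_*$ depending on $L$,
\begin{equation}\label{eq:identity}
Q=2\,V*\varphi+C_* .
\end{equation}
Put $A(x)=\int_x^\infty V(v)e^{-4(v-x)}dv$. For $1\le x\le L$,
\[
Q(x)-Q(0)=2\int_0^\infty V(v)\big[\varphi(v-x)+\varphi(v+x)-2\varphi(v)\big]dv .
\]
For $v\ge x$, the bracket lies between $\frac12e^{-4(v-x)}$ and $8e^{-4(v-x)}$. The range $v\le x$ contributes $O(w(x)/(1+d(x)))$ by~\eqref{eq:growth} and~\eqref{eq:small}. Also $Q(x)\asymp w(x)$ and $0\le Q(0)\le Ce^{-cx}w(x)$. Therefore $A\le Cw$ on $[1,L]$, and $w\le CA$ on $[C,L-C]$.

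The function $Y(x)=e^{4(L-x)}A(x)$ is nonincreasing. By~\eqref{eq:local}, it has order one on $[L-C,L]$. For $C\le x\le L-C$, the bound~\eqref{eq:small} gives
\[
Y(x-1)\le\Big(1+\frac C{1+d(x)}\Big)Y(x).
\]
Iterating, we find $c\le Y(x)\le C(1+d(x))^C$. By~\eqref{eq:factor} and the Lipschitz bound on $\log w$,
\begin{equation}\label{eq:tent}
\Gamma(x)=2d(x)+O\big(\log(2+d(x))\big)\qquad(|x|\le L).
\end{equation}
Each summand of $\Gamma$ has order $e^{-|x-a|}$, so $\Gamma(x)\le Ce^{-(|x|-L)}$ for $|x|\ge L$. Now~\eqref{eq:jensen} yields
\begin{equation}\label{eq:K}
K=4L^2/\pi^2+O(L\log L).
\end{equation}

\paragraph{Step 6: The budget and the rate function.}
Evaluating~\eqref{eq:identity} at $0$ gives $|C_*|\le Q(0)+16A(0)\le L^Ce^{-4L}$. As $x\to\infty$,
\[
Q(x)=(x-L)^2+\frac{\pi^2}{16}+o(1),\qquad V(x)=\frac{x^2}2-Lx+L\log2-c_L+o(1).
\]
So~\eqref{eq:identity} gives $-2c_L=L^2-2L\log2+\pi^2/24-C_*$. On the other hand, $\int V\,d\mu_L=0$ and $L^2\Phi'=\int x^2d\mu_L$ give $-2c_L=(L^2\Phi)'$. Integrating in $L$, and then using $L^2\Phi'=-2c_L-2L\Phi$, we obtain
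\begin{equation}\label{eq:phi}
\Phi(L)=\frac L3-\log2+\frac{\pi^2}{24L}+O(L^{-2}),\qquad
\delta=1-3\Phi'(L)=\frac{\pi^2}{8L^2}+O(L^{-3}).
\end{equation}
Thus $I=\log2-\pi^2/(12L)+O(L^{-2})$. With~\eqref{eq:K}, this proves the formulas for $K(\delta)$ and $I(\delta)$.

\paragraph{Step 7: The masses.}
Since $\Im F<\pi/2$ for $0<\Im z<\pi/2$, the function
\[
H=\log\big|(1-\ii\pi/F)\,B_\zeta B_{-\zeta}\big|
\]
is harmonic on $\pi/4\le\Im z\le\pi/2$. It vanishes on the top side, and $H(x^*)=\Gamma(x)+O(\log(2+(|x|-L)_+))$. At $x_k+\ii\pi/2$, the function $F$ has a pole with residue $-\lambda_k$. So $\partial_yH=-\pi/\lambda_k+e_k$ there, where $e_k$ is the normal derivative of $\log|B_\zeta B_{-\zeta}|$. We have $e_k\ge0$, and $e_k\le C$ if $|x_k|\ge1$. By~\eqref{eq:tent} and the translate of~\eqref{eq:dn},
\[
\frac1{\lambda_k}=\frac8{\pi^2}d(x_k)+\frac{e_k}\pi+O\big(\log(2+d(x_k))\big).
\]
Together with $\lambda_k\le1$, $d(x_K)\le C$ and~\eqref{eq:phi}, this proves the statements about single masses.

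It also shows that $\lambda_k\le C/L$ if $|x_k|<1$. For the other atoms, with $d=d(x_k)$,
\[
\lambda_k=\frac{\pi^2}{8(1+d)}+O\Big(\frac{\log(2+d)}{(1+d)^2}\Big).
\]
On $[-L,L]$ we have $x-\sum_k\lambda_k\operatorname{sgn}(x-x_k)=F(x)+O(1)=O(1)$. So the weights in any subinterval $J$ sum to $|J|/2+O(1)$. Summation by parts gives $\sum_k\lambda_k^2=\frac{\pi^2}8\log L+O(1)$. Dividing by $L^2$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

From now on $\delta$ is fixed, and constants may depend on it. Put
\[
\Sigma=\frac1{2n}\sum_is_i^2,\qquad r_n=\frac{n^2-1}2\,\Phi'(L),\qquad Z(r)=\P[\Sigma\ge r].
\]
By~\eqref{eq:kbs}, $\maA_\delta=\{\Sigma\ge r_n\}$. We prove the first two assertions with any $r=r_n+o(n^2)$ in place of $r_n$. Since $p\to0$, we may replace $\P$ by the uniform law $\P_0$, at the cost of a factor $e^{o(n^2)}$.

For every $z\in\mathbb R^n$,
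\begin{equation}\label{eq:tilt}
\P_0(G)=\Q_z(G)\exp\Big(\sum_{i<j}\ell(z_i-z_j)-\sum_iz_is_i\Big).
\end{equation}
Take $z_i=Ls_i/n$, with empirical measure $\nu$. The exponent is then $\frac{n^2}2\maE_L(\nu)-L\Sigma$. There are at most $n^n$ score vectors, so $Z(r)\le\exp(-(I(\delta)-o(1))n^2/2)$.

Suppose that $G$ is not $\epsilon$-tiered. One possibility is that $\nu$ lies outside a fixed weak neighborhood of $\mu_L$. Then $\maE_L(\nu)\le\Phi(L)-c$, by uniqueness and compactness. Otherwise some sum $\sum_{S\times T}X_{ij}$ differs from its $\Q_z$-mean by at least $\epsilon n^2/2$. This has $\Q_z$-probability at most $e^{-cn^2}$, by Hoeffding's inequality and a union bound. So the upper bound gains a factor $e^{-cn^2}$ on such graphs.

For the lower bound, fix $L'>L$. Choose the $z_i$ among the atoms of $\mu_{L'}$, with empirical measure tending to $\mu_{L'}$. Since $V_{L'}'$ vanishes at the atoms, with $\Q_z$-probability $1-o(1)$ we have $s_i/n=z_i/L'+o(1)$ for all $i$. Then $\Sigma=(\Phi'(L')+o(1))n^2/2>r$, and the exponent in~\eqref{eq:tilt} is $(\Phi(L')-L'\Phi'(L')+o(1))n^2/2$. Letting $L'\downarrow L$ proves the first two assertions.

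Choose $\epsilon_n\to0$ so slowly that, whenever $|r-r_n|\le n^{3/2}$, the graph is $\epsilon_n$-tiered with probability at least $1-e^{-n^{3/2}}$ given $\Sigma\ge r$. Call such graphs \emph{regular}. To control single items, we need the effect of small changes in the budget.

\begin{lemma}\label{lem:switch}
For every $\epsilon>0$, all large $n$, and $|u|\le10n$,
\[
\big|\log Z(r_n-u)-\log Z(r_n)-Lu\big|\le\epsilon|u|+C .
\]
\end{lemma}

\begin{proof}
Changing $X_{ij}$ from $-1$ to $1$ raises $\Sigma$ by $\gamma_{ij}=2(s_i-s_j-2X_{ij})/n$. It leaves $\gamma_{ij}$ unchanged and multiplies the probability of the graph by $1+o(1)$. Let $\gamma=2(x_K-x_1)/L$, and fix a small $\eta>0$. Let $N_\pm$ count the ordered pairs with $|\gamma_{ij}-\gamma|\le\eta$ and $X_{ij}=\pm1$. Double counting gives
\[
(1-o(1))\,\E[N_+;\Sigma\ge r+\gamma+\eta]\le\E[N_-;\Sigma\ge r]\le(1+o(1))\,\E[N_+;\Sigma\ge r+\gamma-\eta].
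\]
In a regular graph, the counted pairs are those from the top tier to the bottom tier, with $o(n^2)$ exceptions. So $N_\pm/n^2=\frac12m_1m_K(1\pm\tanh(x_K-x_1))+o(1)$, and the ratio of these two constants is $e^{L\gamma}$. Hence, uniformly for $|r-r_n|\le11n$,
\[
(1-o(1))\,e^{L\gamma}Z(r+\gamma+\eta)\le Z(r)\le(1+o(1))\,e^{L\gamma}Z(r+\gamma-\eta).
\]
Iterate these bounds, use the monotonicity of $Z$, and take $\eta$ small.
\end{proof}

The next lemma contains the last assertion of the theorem. Write $T_{ij}=\tanh(\hat z_i-\hat z_j)$.

\begin{lemma}\label{lem:rows}
Suppose that $L$ is not critical, and fix $\epsilon>0$. With $\bP$-probability at least $1-e^{-cn}$, the following hold for all $i\ne i'$ and all intervals $J\subseteq[n]$:
\[
|z_i-\hat z_i|\le\epsilon,\qquad
\Big|\sum_{j\in J}(X_{ij}-T_{ij})\Big|\le\epsilon n,\qquad
\Big|\sum_{j\in J}(X_{ij}X_{i'j}-T_{ij}T_{i'j})\Big|\le\epsilon n .
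\]
\end{lemma}

\begin{proof}
We may assume that $\epsilon$ is small. Fix $i,i'$, and let $\mathcal B$ be the event that one of the bounds fails for this pair. Let $G'$ be the graph on the other items, over which $j$ ranges below. For $a\in[n]$, put $s'_a=\sum_jX_{aj}$ and $z_a'=Ls_a'/n$. Then $\Sigma=\Sigma'+\Delta+O(1)$, where
\[
\Sigma'=\frac1{2n}\sum_j(s_j')^2,\qquad\Delta=\Delta_i+\Delta_{i'},\qquad
\Delta_i=\frac{(s_i')^2}{2n}-\frac1n\sum_js_j'X_{ij}.
\]
Note that $|\Delta|\le3n$. Put $Z'=\P[\Sigma'\ge r_n]$. Lemma~\ref{lem:switch} for $n-2$ items gives
\begin{equation}\label{eq:cavity}
\P[\Sigma'\ge r_n-u]=Z'e^{Lu+o(n)}\qquad(|u|\le4n).
\end{equation}
Irregular graphs $G'$ make up a fraction $e^{-\omega(n)}$ of these events, so we may ignore them.

Condition on a regular $G'$. Let $\Q^x$ be the product law of the row $(X_{ij})_j$ with means $\tanh(x-z_j')$. For a row with $z_i'=x$, direct substitution gives
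\begin{equation}\label{eq:row}
2^{-(n-2)}e^{L\Delta_i}=\Q^x(\text{row})\exp\Big(\sum_j\ell(x-z_j')-\frac{nx^2}{2L}\Big)
=\Q^x(\text{row})\,e^{-n(V(x)+c_L)/L+o(n)} .
\end{equation}
The $\P$-probability of each row is $2^{-(n-2)}e^{o(n)}$. Consider the at most $n^2$ values $(x,x')$ of $(z_i',z_{i'}')$. If $x$ or $x'$ is at distance at least $\epsilon/10$ from the atoms, then $V(x)+V(x')\ge c$, because $L$ is not critical. Otherwise $\mathcal B$ has probability at most $e^{-cn}$ under $\Q^x\otimes\Q^{x'}$, by Hoeffding's inequality. Therefore
\[
\P[\mathcal B,\ \Delta\ge u\mid G']\le e^{-Lu-2nc_L/L-cn}.
\]
Splitting according to $\lfloor\Delta\rfloor$ and using~\eqref{eq:cavity}, we get $\P[\mathcal B\cap\maA_\delta]\le Z'e^{-2nc_L/L-cn+o(n)}$.

Now draw both rows from $\Q^{x_1}$. Since $V'(x_1)=0$, with probability $1-o(1)$ both $z_i'$ and $z_{i'}'$ equal $x_1+o(1)$, and $\Delta=u_0n+o(n)$. Here $u_0$ depends only on $\delta$. By~\eqref{eq:row} and $V(x_1)=0$,
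\[
\P[\Delta\ge u_0n-o(n)\mid G']\ge e^{-Lu_0n-2nc_L/L-o(n)}.
\]
With~\eqref{eq:cavity}, this gives $\P[\maA_\delta]\ge Z'e^{-2nc_L/L-o(n)}$. Divide the two estimates and take a union bound over the pairs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

Let $b=\artanh2p\sim2p$. Then $\bP_\sigma(G)$ is proportional to $\mathbf 1_{\maA_\delta}\exp(b\sum_{i\succ_\sigma j}X_{ij})$, and the normalizing constant does not depend on $\sigma$. We work under the identity ranking. For $i<i'$, put
\[
D=s_i-s_{i'},\qquad W=W_{ii'}=X_{ii'}+\sum_{i<j<i'}(X_{ij}-X_{i'j}).
\]
Exchanging the labels $i$ and $i'$ preserves $\maA_\delta$ and negates $W$. Hence
\begin{equation}\label{eq:swap}
\bP[W=-v]=e^{-2bv}\,\bP[W=v].
\end{equation}

\paragraph{The tiers follow the latent ranking.}
Fix a small $\eta>0$; constants may now depend on it. Cut $[n]$ into consecutive intervals of lengths $m_Kn,\dots,m_1n$, up to rounding. Remove $\eta n$ items from both ends of each, and call the remaining intervals $S_K,\dots,S_1$ the \emph{cores}.

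Suppose that $G$ is regular and satisfies the bounds of Lemma~\ref{lem:rows}, with $\epsilon$ sufficiently small in terms of $\delta$ and $\eta$. If $i'-i\ge\eta n/2$ and $\hat z_i<\hat z_{i'}$, then $W\le-cn$. By~\eqref{eq:swap}, some such pair exists with probability at most $n^2e^{-cbn}=n^{-\omega(1)}$. If there is no such pair, then the sizes of the tiers force $\hat z_i=x_k$ for all $i\in S_k$. Let $\mathcal G$ be the event that all these properties hold. Then $\bP[\mathcal G]=1-n^{-\omega(1)}$.

\begin{lemma}\label{lem:moment}
If $i<i'$ lie in the same core, then $\bE[D^2+W^2]\le Cn$.
\end{lemma}

\begin{proof}
Let $\maF$ be generated by the edges that avoid $i$ and $i'$, together with the sums $X_{ij}+X_{i'j}$ for $j\ne i,i'$. Let $\mathcal D$ consist of $i'$ and of those $j$ for which this sum is zero, and let $M=|\mathcal D|$. Under $\P$, given $\maF$, the signs $X_{ij}$ with $j\in\mathcal D$ are independent. Their means are $\tanh2b$ if $i<j<i'$, $\tanh b$ if $j=i'$, and $0$ otherwise. Their sum is $D/2$. Moreover,
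\begin{equation}\label{eq:split}
\Sigma=\Sigma_0+\frac{D^2}{4n},\qquad\text{where $\Sigma_0$ is $\maF$-measurable.}
\end{equation}

Let the core be $S_k$. Since $L$ is not critical, $V''(x_k)>0$. So for small $\epsilon$ there is a constant $L'>L$ such that, on $\mathcal G$,
\[
M\le\frac n2\int\sech^2(x_k-y)\,d\mu_L(y)+\epsilon n=\frac{n(1-V''(x_k))}{2L}+\epsilon n\le\frac n{2L'} .
\]
Recall that $bn=o(\sqrt n)$. When $M\le n/(2L')$, Hoeffding's inequality gives $\P[D^2\ge4nu\mid\maF]\le2\exp(-L'(\sqrt u-1)_+^2)$. It also bounds every conditional moment of $D/\sqrt n$ and $W/\sqrt n$. Fix $L''\in(L,L')$. By H\"older's inequality,
\[
\E\big[(D^2+W^2)\mathbf 1\{D^2\ge4nu\}\mid\maF\big]\le Cne^{-L''u}.
\]
Split according to $u=\lfloor D^2/(4n)\rfloor\le n$. By~\eqref{eq:split}, acceptance requires $\Sigma_0\ge r_n-u-1$. This event is in $\maF$ and has probability at most $Z(r_n-u-1)$. Lemma~\ref{lem:switch} now gives
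\[
\E\big[D^2+W^2;\ \maA_\delta\cap\mathcal G\big]\le Cn\sum_{u=0}^ne^{-L''u}Z(r_n-u-1)\le CnZ(r_n).
\]
The complement of $\mathcal G$ contributes $o(1)$ to $\bE[D^2+W^2]$.
\end{proof}

\paragraph{Lower bound.}
Suppose that $tnp^2\to0$. For $i<i'$ in one core,~\eqref{eq:swap} and Lemma~\ref{lem:moment} give
\[
\bE W=\bE[W\tanh(bW)]\le b\,\bE W^2\le Cbn .
\]
For an interval $[a,a']$, we have $\sum_{a\le i<j\le a'}X_{ij}=W_{a,a'}+W_{a+1,a'-1}+\cdots$. Let the prior on $\sigma$ permute each core uniformly and independently, leaving the other items in place. Let $\sigma'$ be an independent copy of $\sigma$. By convexity and symmetry, the mutual information between $\sigma$ and the $t$ graphs is at most
\[
t\,\E_{\sigma,\sigma'}D_{\mathrm{KL}}(\bP_\sigma\,\|\,\bP_{\sigma'})
=tb\sum_k\ \sum_{i<j\text{ in }S_k}\bE X_{ij}\le Ctb^2n^2=o(n).
\]
Fix a ranking. Under the prior, the number of pairs within cores on which $\sigma$ disagrees with it has mean $\frac12\sum_k\binom{|S_k|}2$. Using the inversion table, it is a sum of at most $n$ independent variables in $[0,n]$. So it falls $\eta n^2$ below its mean with probability at most $e^{-2\eta^2n}$. The same bound holds for any estimator $\hat\sigma$ if $\sigma$ and the data are drawn independently. By the data processing inequality, under their true joint law this event has probability at most $(o(n)+\log2)/(2\eta^2n)=o(1)$. Therefore
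\[
\liminf_n\mathcal R_n(t,\delta)\ge\frac12\sum_k(m_k-2\eta)^2-2\eta .
\]

\paragraph{Upper bound.}
The risk of ranking by total wins does not depend on $\sigma$. This estimator orders $i<i'$ by the sign of a sum of $t$ independent copies of $D$. Pairs with an item outside the cores form a fraction $O(K\eta)$ of all pairs. If $i$ and $i'$ are in different cores, then $D\ge cn$ on $\mathcal G$, and $|D|\le2n$ always. By Markov's inequality, such a pair is misordered with probability $o(1)$, uniformly in $t$.

Let $i$ and $i'$ be in the same core, and condition on $\maF$. Under $\P$, the $M$ free signs have odds $\omega_j\ge1$. The probability that exactly $h$ of them are positive, divided by $\binom Mh$, is proportional to the average of $\prod_{j\in H}\omega_j$ over the sets $H$ of size $h$. This average is nondecreasing in $h$. So $\P[D=v\mid\maF]/\P[D=-v\mid\maF]$ is at least one and is nondecreasing in $v\ge0$. By~\eqref{eq:split}, given $\maF$, acceptance is a lower bound on $|D|$. This has two consequences.

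First, under $\bP$ the variable $D$ stochastically dominates a symmetric variable. So the pair is misordered with probability at most $\frac12$. For every $t$, the risk is thus at most $\frac12\sum_km_k^2+O(K\eta)+o(1)$.

Second, $\E[D\mid\maF,|D|]$ is nondecreasing in $|D|$, and so
\[
\bE[D\mid\maF]\ge\E[D\mid\maF]\ge2\tanh(2b)\,|\mathcal D\cap(i,i')| .
\]
If $i'-i\ge\eta n$, then $|\mathcal D\cap(i,i')|\ge cn$ on $\mathcal G$, by the third bound in Lemma~\ref{lem:rows}. Hence $\bE D\ge cbn$. By Lemma~\ref{lem:moment} and Chebyshev's inequality, the pair is misordered with probability at most $C/(tb^2n)$. When $tnp^2\to\infty$, the risk is therefore $O(K\eta)+o(1)$.

Letting $\eta\to0$ in the lower and upper bounds completes the proof.\qed

\begin{thebibliography}{FZGW26}

\bibitem[BD26]{BD} L.~Barletta and A.~Dytso. On the evolution of the capacity-achieving input support for the amplitude-constrained AWGN channel. arXiv:2609.10039, 2026.

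\bibitem[BM08]{BM} M.~Braverman and E.~Mossel. Noisy sorting without resampling. In \emph{Proceedings of SODA}, 2008.

\bibitem[Boo57]{Boole} G.~Boole. On the comparison of transcendents, with certain applications to the theory of definite integrals. \emph{Philosophical Transactions of the Royal Society of London}, 147, 1857.

\bibitem[BT52]{BT} R.~A. Bradley and M.~E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39, 1952.

\bibitem[CB26]{CB} Sayak Chatterjee and B.~B. Bhattacharya. Transitivity in inhomogeneous random tournaments. arXiv:2606.02340, 2026.

\bibitem[CV11]{CV} Sourav Chatterjee and S.~R.~S. Varadhan. The large deviation principle for the Erd\H{o}s--R\'enyi random graph. \emph{European Journal of Combinatorics}, 32, 2011.

\bibitem[DYPS20]{DYPS} A.~Dytso, S.~Yagli, H.~V. Poor, and S.~Shamai. The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points. \emph{IEEE Transactions on Information Theory}, 66, 2020.

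\bibitem[FZGW26]{FZGW} L.~Fan, J.~Zou, J.~Gao, and J.~Wang. Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel. arXiv:2612.08808, 2026.

\bibitem[HSY26]{HSY} D.~Huang, J.~Sun, and P.~Yang. Prompt perturbation for reliable LLM evaluation over comparison graphs. arXiv:2606.17634, 2026.

\bibitem[Joe88]{Joe} H.~Joe. Majorization, entropy and paired comparisons. \emph{The Annals of Statistics}, 16, 1988.

\bibitem[KB40]{KBS} M.~G. Kendall and B.~Babington Smith. On the method of paired comparisons. \emph{Biometrika}, 31, 1940.

\bibitem[KRRS17]{KRRS} R.~Kenyon, C.~Radin, K.~Ren, and L.~Sadun. Multipodal structure and phase transitions in large constrained graphs. \emph{Journal of Statistical Physics}, 168, 2017.

\bibitem[KS66]{KS} S.~Karlin and W.~J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

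\bibitem[KSY24]{KSY} D.~Kunisky, D.~A. Spielman, and X.~Yu. Inference of rankings planted in random tournaments. arXiv:2407.16597, 2024.

\bibitem[Mor47]{Moran} P.~A.~P. Moran. On the method of paired comparisons. \emph{Biometrika}, 34, 1947.

\bibitem[PFFD26]{PFFD} G.~Pokharel, S.~Farabi, P.~J. Fowler, and S.~Das. Can LLMs rank? A tale of triads and triage. arXiv:2606.30412, 2026.

\bibitem[RS24]{RS} C.~Radin and L.~Sadun. Emergence in graphs with near-extreme constraints. arXiv:2411.14556, 2024.

\bibitem[Smi71]{Smith} J.~G. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. \emph{Information and Control}, 18, 1971.

\end{thebibliography}
\end{document}
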